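\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eg}{\mathbb E_{\mathrm{gh}}}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sdim}{sdim}

\title[Stable and Order-Optimal Tomographic Recovery]{Stable and Order-Optimal Recovery\\ in Tomographic Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of $k$ random particles in a $d\times d\times d$ grid from three axis-parallel projections. Noise-stable recovery among all nonnegative real volumes has a sharp threshold $k=c_*d^{3/2}$, where $1.9646<c_*\le\ee$. Below it, a slightly perturbed measurement matrix has a unique nonnegative solution with probability tending to one. This exceeds each of the recovery bounds of Petra and Schn\"orr. We also show that the perturbed matrix carries far more information. A polynomial-time decoder recovers $2.455\,d^2$ particles of unknown real intensities from exact data, and no decoder can go beyond $2.83\,d^2$.
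\end{abstract}

\maketitle

\section{Introduction}

A sparse nonnegative vector is often the only solution of an underdetermined system
\begin{equation}\label{eq:system}
Ax=b,\qquad x\ge0 .
\end{equation}
For dense random matrices the admissible sparsity is known exactly \cite{DT}. In particle tomography the cameras dictate the matrix. It records which rays meet which cells, and only its nonzero entries can be altered slightly.

Petra and Schn\"orr \cite{PS} examined \eqref{eq:system} for $k$ random particles in a cube of side $d$, viewed along the three axes. Their critical values of $k$ are asymptotically $0.786\,d^{3/2}$ for the incidence matrix and $1.414\,d^{3/2}$ for a perturbed matrix. Under an additional hypothesis they obtain $1.963\,d^{3/2}$. Three questions remain. With what probability is the solution unique? Up to which density does nonnegativity control the reconstruction? Is the exponent $3/2$ a limit of the measurements or of the method?

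\subsection*{Contribution and Organization}
Our first main result, Theorem \ref{thm:main}, gives a constant $c_*\in[\sqrt{3.86},\ee]$ with the following properties for $k\sim cd^{3/2}$. If $c<c_*$, the nonnegative solution is unique with limiting probability $1$ for small random perturbations, and $\ee^{-c^4/4}$ without perturbation. Recovery is stable under noise for $c<c_*$ and unstable for $c>c_*$. Our second main result, Theorem \ref{thm:dense}, keeps the perturbed matrix and changes the decoder. It raises the exponent from $3/2$ to the optimal value $2$.

Section \ref{sec:prelim} describes the model and earlier work. Section \ref{sec:reduced} analyzes the reduced system, and Section \ref{sec:tree} defines $c_*$ and bounds it from below. Sections \ref{sec:weak} and \ref{sec:dense} contain the two main theorems. Section \ref{sec:dense} uses only the definitions of Section \ref{sec:setup}.

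\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, and $\Poi(\lambda)$ for a Poisson variable. The symbol $|\cdot|$ denotes cardinality or Euclidean norm. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $d\to\infty$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Imaging Setup}\label{sec:setup}
The \textbf{cells} are the points of $[d]^3$. Fixing one coordinate gives a \textbf{slice}. Fixing the two coordinates other than $a$ gives a \textbf{ray} of direction $a$. The $3d^2\times d^3$ matrix $A$ is the incidence matrix of rays and cells. For $0<\eps\le\frac12$, an \textbf{$\eps$-perturbation} $\tilde A$ replaces its ones by numbers in $[1-\eps,1+\eps]$. It is \textbf{random} if these numbers are uniform, and independent of each other and of the signal.

As in \cite{PS}, $k$ \textbf{particles} are placed independently and uniformly in the cells. The vector $x^*$ counts them, and $S$ is its support. A cell or ray is \textbf{occupied} if it contains a particle. A particle is \textbf{regular} if it shares no ray with another particle. A \textbf{candidate} is a cell whose three rays are occupied, and a \textbf{ghost} is a candidate outside $S$. The candidates and occupied rays form the reduced system of \cite{PS}.

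A set of cells is \textbf{connected} if it is connected under the relation of sharing a ray. The \textbf{link} of a slice is the graph whose vertices are its occupied rays and whose edges are its candidates. Let $G$ be the multigraph on the $3d$ slices in which each particle contributes a triangle on its three slices. Its edges correspond to occupied rays and its triangles to candidates.

A vector $v$ is \textbf{admissible} if $v\ge0$ outside $S$. A nonnegative vector with support $S$ is the only nonnegative solution of its equations exactly when the nullspace contains no admissible $v\ne0$. Uniqueness therefore does not depend on the intensities or on a normalization of the columns.

\subsection{Bounds from Convex Geometry}
\begin{theorem}[Wagner and Welzl \cite{WW}]\label{thm:WW}
For $n\ge1$ independent, identically distributed vectors in $\R^m$, the origin is interior to their convex hull with probability at most $\Pr(\mathrm{Bin}(n-1,\frac12)\ge m)$.
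\end{theorem}
This is proved in \cite{WW} for absolutely continuous laws; see also \cite[Thm.~6]{HLO}. Since the event is open, adding Gaussian noise of vanishing variance gives the general case.

The \textbf{statistical dimension} of a closed convex cone $\mathcal K\subset\R^m$ is $\sdim\mathcal K=\E|\Pi_{\mathcal K}h|^2$, where $h$ is standard Gaussian and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Note that $|\Pi_{\mathcal K}h|^2=\max_{u\in\mathcal K}(2\langle h,u\rangle-|u|^2)$.

\begin{theorem}[{\cite[Thm.~I]{ALMT}}]\label{thm:ALMT}
If $\sdim\mathcal K\le p-5\sqrt m$, then a uniformly random subspace of codimension $p$ meets $\mathcal K$ only at $0$ with probability at least $\frac12$.
\end{theorem}

\subsection{Related Work}
For $k\sim cd^{3/2}$, the expected numbers of occupied rays and candidates are $N_R\sim3k$ and $N_C\sim(1+c^2)k$. Put $\varphi=(\sqrt5-1)/2$. Propositions 5.6--5.8 of \cite{PS} correspond to $N_R/N_C=3\varphi$, $1$ and $\varphi$, that is, to $c^2=\varphi$, $2$ and $3.8541\ldots$. They insert expectations into worst-case criteria, and ``high probability'' there refers to the concentration of the number of occupied rays. The third also assumes a Kruskal rank of order $k$. This cannot hold, because the $64$ cells of a $4\times4\times4$ box meet only $48$ rays. The same approach is applied to other geometries in \cite{PSS}.

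Bresler, Guo, Polyanskiy and Yao \cite{BGPY} determined the exponent $3/2$ for a discrete analogue, the recovery of a random $3$-uniform hypergraph from its weighted graph projection. Villani and Yang \cite{VY} study planted hypergraph matchings, where the ghosts are independent, and give efficient recovery by peeling. On the tree that describes both their model and ours, the peeling recursion $x\mapsto1-\ee^{-c^2x^4}$ acquires a positive fixed point at $c^2\approx3.509$. Our bound $c_*^2\ge3.86$ lies beyond that point.

The comparison with Wendel's formula is raised in \cite{PS} and set aside for lack of symmetry. Theorem \ref{thm:WW} lets us use it. We also borrow three techniques: local limits of sparse linear programs \cite{G}, fixed point equations under sparse pinning \cite{CEGHR}, and Rothvoss's argument that inactive box constraints can be dropped \cite{R}.

The decoder of Section \ref{sec:dense} extends verification and ratio tests \cite{ZP,BJCC} from single cells to bounded sets of cells. Its constant is the $2$-core threshold \cite{M}, which also governs the collapsibility of random $2$-complexes \cite{ALLM}.

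\section{The Reduced System}\label{sec:reduced}

Let $k\sim cd^{3/2}$ with $c>0$, and put $K=\max(1,2c)$. Then $k\le Kd^{3/2}$ for large $d$. By Chernoff's bound, w.h.p.\ every slice holds at most $K\sqrt d$ particles.

\subsection{Local Structure}
\begin{lemma}\label{lem:edges}
For fixed $j$ and $m$, a given set of $j$ slices spans at least $m$ edges of $G$ with probability $O(d^{-m/2})$. Hence, for fixed $L$, w.h.p.\ any $j\le L$ slices span at most $2j$ edges.
\end{lemma}
\begin{proof}
A particle contributes one such edge with probability $O(d^{-2})$, three with probability $O(d^{-3})$, and otherwise none. Now use $kd^{-2}=O(d^{-1/2})$ and $kd^{-3}=O(d^{-3/2})$. There are $O(d^j)$ sets of $j$ slices.
\end{proof}

\begin{definition}
The random tree $T(\lambda,\theta)$ starts from a root particle $o$ with rays $r_1,r_2,r_3$. Every ray independently receives $\Poi(\lambda)$ new ghosts and $\Poi(\theta)$ \textbf{pins}. A new ghost lies on two new rays of the other two directions. Each of these carries a new particle, which has two further new rays.
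\end{definition}
The pins are an auxiliary device for Section \ref{sec:tree}.

\begin{lemma}\label{lem:local}
For every fixed depth, the empirical distribution of the neighborhoods of the particles in the reduced system converges in probability to the corresponding law in $T(c^2,0)$.
\end{lemma}
\begin{proof}
Explore from a given particle. To \emph{open} a slice means to reveal its particles. First open the three slices of the root. A ghost found on a known ray brings a third slice, and the particles on its other two rays bring one slice each. Open them in this order. Every slice after the second is joined to two earlier ones.

By Lemma \ref{lem:edges}, applied to the other particles, the first $j$ further slices bring more than their $2j$ prescribed edges with probability $O(d^{j-(2j+1)/2})$. So for any bounded number of steps, w.h.p.\ the slices are distinct, the particles are regular and the explored structure is a tree.

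The unrevealed particles are independent and uniform outside the opened slices. A newly opened slice $P$ thus receives $(c+o(1))\sqrt d$ fresh particles w.h.p. Their two other coordinates are independent and uniform on $d-O(1)$ values. New ghosts on the ray joining $P$ to an earlier slice $P'$ are fresh common neighbors of $P$ and $P'$ in $G$. Since $P'$ has $(c+o(1))\sqrt d$ neighbors of the relevant direction, their number tends in law to $\Poi(c^2)$. The two rays joining $P$ to earlier slices involve different coordinates, so the two limits are independent.

This identifies the limit law at one particle. The same exploration from two particles gives two independent trees, so the empirical frequencies have vanishing variance.
\end{proof}

Fix an integer $j_0$. A candidate is \textbf{exceptional} if it contains an irregular particle or lies on a cycle of length at most $2j_0$ in a link.

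\begin{lemma}\label{lem:exc}
W.h.p.\ there are at most $d\log d$ exceptional cells. Moreover, there is $N=N(j_0)$ such that, for every fixed $L$, w.h.p.\ each connected set $Q$ of candidates contains at most $N(2|Q|/L+1)$ exceptional cells.
\end{lemma}
\begin{proof}
Take a connected set of candidates on $j$ slices. Order the slices so that each one after the second forms a triangle, its \emph{defining triangle}, with two earlier ones. The first edge and the two edges attaching each later slice account for $2j-3$ edges. Call the other edges of $G$ on these slices \emph{extra}. The defining triangles form a forest in every link, since each adds a new vertex to it. Any other triangle has an extra edge at its last slice.

An exceptional cell therefore lies within a bounded number $j$ of slices that span at least $2j-2$ edges. By Lemma \ref{lem:edges}, the expected number of such cells is $O(d)$. This proves the first claim.

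Now let $|Q|\le L$, and add the link cycles that make its cells exceptional. By Lemma \ref{lem:edges} there are at most three extra edges. Hence there are at most six irregular particles on these slices' triangles. Each slice has at most five earlier neighbors, so at most $12$ triangles are not defining. A cycle in a link is determined by its edges outside the forest, so there are at most $36\cdot2^{12}$ link cycles. This bounds the number of exceptional cells by some $N$ independent of $L$. For general $Q$, cut a tour around a spanning tree into pieces of at most $L$ cells.
\end{proof}

\subsection{Expansion of Small Sets}
Particles in a common slice \emph{span} a ghost of that slice if they occupy both of its rays within the slice.

\begin{lemma}\label{lem:slices}
There is $B\ge1$ such that, for all $\delta,\xi>0$, there are $\eta,\beta>0$ and $j_0>4/\delta$ for which the following hold w.h.p.
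\begin{enumerate}[\rm(a)]
\item Any $j$ particles in a slice span at most $Bj$ ghosts, and at most $(1+\delta)j$ ghosts if $j_0\le j\le\eta\sqrt d$.
\item For any $h\le\beta d$ slices, at most $\xi h\sqrt d$ ghosts lie in two or more of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the particles in a slice. For $m$ given cells of it to be ghosts, their transversal rays must be hit by $m$ different outside particles. This has probability at most $(K/\sqrt d)^m$. Thus $n$ given cells contain at least $m$ ghosts with probability at most
\begin{equation}\label{eq:tail}
\bigl(\ee Kn/(m\sqrt d)\bigr)^m .
\end{equation}

(a) Put $\sigma=j/\sqrt d\le K$. Some $j$ particles in some slice span at least $bj$ ghosts with probability at most $3d\,[(\ee K/\sigma)(\ee K\sigma/b)^b]^j$. The bracket is at most $\frac12$ if $b=B\ge6$ is large. The same holds if $b=1+\delta$ and $\sigma\le\eta$ is small. So the terms with $j>d^{1/4}$ sum to $o(1)$. Those with $j_1\le j\le d^{1/4}$ sum to $O(d^{1-(b-1)j_1/4})$. Take $j_1=1$ in the first case and $j_1=j_0$ in the second.

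(b) A slice has at most $4^{K\sqrt d}$ sets of occupied rays. Apply \eqref{eq:tail} with $n=\zeta Kd$ and $m=\xi\sqrt d/7$. For small $\zeta$, w.h.p.\ any $\zeta\sqrt d$ occupied rays of any slice carry at most $\xi\sqrt d/7$ ghosts. Hence any $j$ of them carry at most $(\xi/7)(\sqrt d+2j/\zeta)$.

At least $\zeta h\sqrt d$ particles lie in two of $h$ given slices with probability at most $(\ee Kh/(\zeta d))^{\zeta h\sqrt d}$. For small $\beta$, this allows a union bound over all $h\le\beta d$ and the at most $(3d)^h$ choices. So at most $3\zeta h\sqrt d$ occupied rays lie in two of the slices. Assign each to one of its slices and sum the previous bound.
\end{proof}

\begin{proposition}\label{prop:small}
There are $\alpha,\mu\in(0,1)$ and $j_0$ such that w.h.p.\ the following holds. For every set $U$ of at most $\alpha k$ particles, at most $\mu|U|$ nonexceptional ghosts have all three rays meeting $U$.
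\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:slices} with $\delta=1/(20B)$. The resulting $\eta$ and $j_0$ do not depend on $\xi$, so we may take $\xi=\delta\eta/3$.

Let $u=|U|$, and let $\Gamma$ be the set of ghosts in question. For each ray meeting $U$, choose an owner in $U$. A ghost has three distinct owners $s_1,s_2,s_3$, indexed by direction. The two other than $s_a$ agree in coordinate $a$. Joining them defines a multigraph $\Gamma_a$ on $U$. Let $\rk_a\Gamma$ be $u$ minus its number of components. We first show that, for small $\alpha$, w.h.p.\ every such system satisfies
\begin{equation}\label{eq:rank}
\textstyle\sum_a\rk_a\Gamma-|\Gamma|\le(1+\delta)u .
\end{equation}

Take a minimal violating subset, of size $g$. Removing any of its ghosts lowers the sum of the ranks by at least $2$. By submodularity, in every ordering the $i$th ghost raises this sum by some $\kappa_i\in\{2,3\}$. Components lie in slices, so they have at most $K\sqrt d$ vertices. Given the earlier triples of owners, there are thus at most $u^3$ choices for the next one if $\kappa_i=3$, and at most $3Ku^2\sqrt d$ if $\kappa_i=2$. The required coordinates agree with probability $d^{-\sum\kappa_i}$.

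With $\omega=u/d^{3/2}\le\alpha K$, step $i$ therefore contributes a factor of at most $3Ku\,\omega^{\kappa_i-1}$. Also $\sum(\kappa_i-1)>(1+\delta)u$. The failure probability is at most
\[
o(1)+\sum_{1\le u\le\alpha k}\binom ku\sum_g\frac{(6Ku)^g}{g!}\,\omega^{(1+\delta)u}
\le o(1)+\sum_{1\le u\le\alpha k}\bigl(K\ee^{6K+1}\omega^\delta\bigr)^u=o(1).
\]

Next we bound the ranks from below. Call a slice \emph{heavy} if it holds more than $\eta\sqrt d$ particles of $U$. For small $\alpha$ there are at most $3u/(\eta\sqrt d)\le\beta d$ heavy slices. So at most $\delta u$ ghosts lie in two or more of them.

Consider a component of $\Gamma_a$ with $j$ vertices and $m\ge1$ edges. Always $j-1\ge m/(2B)=10\delta m$. If $j<j_0$, the component is a tree. Indeed, a cycle in it, with the cells of owners inserted where needed, would put a ghost on a link cycle of length at most $2j_0$. If $j_0\le j\le\eta\sqrt d$, then $j-1\ge(1-\delta)j\ge(1-2\delta)m$.

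Each ghost in at most one heavy slice thus contributes at least $2(1-2\delta)+10\delta$ to the sum of the ranks. Hence $\sum_a\rk_a\Gamma\ge(2+6\delta)(|\Gamma|-\delta u)$. Together with \eqref{eq:rank}, this gives the claim with $\mu=(1+4\delta)/(1+6\delta)$.
\end{proof}

These values of $\alpha,\mu,j_0$ are fixed from now on.

\subsection{Small Nullspace Vectors}
A \textbf{box} is a product of three two-element subsets of $[d]$. A \textbf{switch} is a set of four alternate corners of a box.

\begin{corollary}\label{cor:switch}
W.h.p.\ the following holds for every perturbation $\tilde A$. Let $v\in\ker\tilde A$ be admissible and nonzero on at most $\alpha k$ cells of $S$. Then each component of its support is a box containing an occupied switch.
\end{corollary}
\begin{proof}
Let $Q$ be a component. Every ray meeting $Q$ contains entries of both signs, and negative entries lie in $S$. So $Q$ consists of candidates, and all its rays meet $Q\cap S$.

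Let $Q$ have $u$ occupied cells, $g$ ghosts and $X$ exceptional cells. The direction-$1$ ray of each regular particle in $Q$ contains a ghost of $Q$. With Proposition \ref{prop:small} this gives $u-X\le g\le\mu u+X$. Hence $|Q|\le3X/(1-\mu)$. Lemma \ref{lem:exc} with $L\ge12N/(1-\mu)$ now yields $|Q|\le6N/(1-\mu)$.

Suppose $Q$ meets $j$ slices. In each of them it meets at least two rows and two columns, so it has at least two occupied cells there. Thus $3u\ge2j$, while $3u\le2j$ by Lemma \ref{lem:edges}. Consequently each of these slices meets $Q$ in a $2\times2$ rectangle with one diagonal occupied. A connected set with this property is a box with alternate corners occupied.
\end{proof}

\section{The Critical Density}\label{sec:tree}

\subsection{Flows and Certificates}
Let $M_k(\lambda,\theta)$ consist of $k$ particles with disjoint rays, $\Poi(\lambda k)$ ghosts and $\Poi(3\theta k)$ pins. Each ghost independently chooses one uniform ray of each direction, and each pin chooses one uniform ray. This system converges locally to $T=T(\lambda,\theta)$. In either system we may give the particles and ghosts independent uniform \textbf{labels} in $[0,1]^{\mathbb Z}$.

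A \textbf{rule} is a measurable function of the rooted tree, evaluated at any particle or ghost by moving the root there. We use the following standard facts on local limits \cite{AL}.
\begin{enumerate}[(U1)]
\item What holds almost surely at the root holds almost surely everywhere. The measure $\Eg f=\E\sum_{g\in r_a}f(g)$, of total mass $\lambda$, does not depend on $a$.
\item If finite systems converging to $T$ carry marks from a compact set, then a subsequence converges to a random marking of $T$ that still satisfies (U1).
\end{enumerate}
By (U1), conditional expectations given the tree, with or without labels, agree whether computed from a ghost or from an adjacent particle. They therefore turn integrable marks into rules and preserve the linear relations below.

\begin{definition}\label{def:flow}
A \textbf{flow} on $T(\lambda,0)$ is a pair of nonnegative rules, $z$ on particles and $v$ on ghosts, that do not use labels and satisfy
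\[
\sum_{g\in r}v_g=z_s\quad\text{for every ray $r$ of every particle $s$},\qquad 0<\E z_o<\infty .
\]
Put $c_*=\inf\{c>0: T(c^2,0)\text{ has a flow}\}$.
\end{definition}
Every $c>c_*$ admits a flow. To see this, thin the ghosts independently, use a flow on the resulting components, put $v=0$ on deleted ghosts, and take conditional expectations.

Let $H=\{y\in\R^3:y_1+y_2+y_3=0\}$. We read the coordinates of $y_s\in H$ as values $y_r$ on the rays of the particle $s$.

\begin{definition}
A \textbf{certificate} on $T(\lambda,\theta)$ is a bounded rule $y_s\in H$, which may use labels, such that
\begin{equation}\label{eq:cert}
\sum_{r\ni g}y_r\ge0\quad\text{for every ghost $g$},\qquad y_r\ge0\quad\text{for every pinned ray $r$}.
\end{equation}
The ray $r_a$ is \textbf{open} on the essential union of the events $\{y_{r_a}>0\}$ over all certificates. Otherwise it is \textbf{blocked}. Let $q(\lambda,\theta)$ be the probability that $r_1$ is blocked.
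\end{definition}

We need three elementary properties.
\begin{enumerate}[(C1)]
\item Being open does not depend on the labels. Indeed, shifting all labels simultaneously preserves the set of certificates and is ergodic given the tree.
\item Some certificate is positive on all pinned open rays. Take a countable convex combination of normalized certificates that exhausts the essential unions.
\item Delete pins, ghosts, or particles together with their ghosts, independently of each other and of the labels. A certificate restricts to a certificate on the components, since the parts cut off are independent and can be encoded in labels. In particular, $q$ is nondecreasing in both arguments.
\end{enumerate}

\subsection{A Fixed Point Equation}
Let $T^+$ be $T$ with one more pin on $r_1$. For $\theta>0$, its law is absolutely continuous with respect to that of $T$.

\begin{lemma}\label{lem:pin}
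Let $\theta>0$. Almost surely, if $r_1$ is open in $T$, then it is open in $T^+$.
\end{lemma}
\begin{proof}
Take a certificate $y$ with $|y_s|\le1$, and let $\eta>0$. Choose a rule $h$ of bounded depth, with values in the unit disc of $H$, such that $\E|h_o-y_o|^2<\eta$. Declare each pin \emph{late} with probability $\pi>0$, and evaluate $h$ with the late pins removed. For small $\pi$ the same inequality holds.

In $M_k$, let $Y$ be the unique minimizer, over the product of the unit discs, of
\[
\textstyle\sum_s|Y_s-h_s|^2+\beta\cdot\bigl(\text{sum of the violations of \eqref{eq:cert}}\bigr).
\]
Bounded-depth approximations of $y$ show that, for each $\beta$, the expected minimum is at most $(\eta+o(1))k$. Adding a late pin to a ray with $Y_r>0$ does not change $Y$. Let $n_1$ count the pins on $r_1$. The Palm formula for the Poisson process of late pins gives
\begin{equation}\label{eq:palm}
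\E\bigl[n_1\,\phi(T)\,(Y_{r_1})_+\bigr]\ge\pi\theta\,\E\bigl[\phi(T^+)\,(Y_{r_1})_+\bigr]
\end{equation}
for bounded $\phi\ge0$ of bounded depth, at first with $M_k$ in place of $T$.

Let $k\to\infty$ and then $\beta\to\infty$, using (U2). The limit $Y$ satisfies \eqref{eq:cert} and $\E|Y_o-y_o|^2\le4\eta$. It also satisfies \eqref{eq:palm}, which extends to all bounded measurable $\phi\ge0$. The conditional expectation of $Y$ is a certificate, and $Y\ge0$ on pinned rays. So $Y=0$ on pinned blocked rays.

Take for $\phi$ the indicator that $r_1$ is blocked. Then \eqref{eq:palm} shows that $Y_{r_1}\le0$ whenever $\phi(T^+)=1$. Hence $\E[\phi(T^+)(y_{r_1})_+^2]\le4\eta$. Let $\eta\to0$.
\end{proof}

The \textbf{outer rays} are the other two rays of each ghost on $r_1,r_2,r_3$. Put
\[
F_{\lambda,\theta}(x)=\bigl(1-\ee^{-\theta-\lambda x^2}\bigr)^2 .
\]

\begin{lemma}\label{lem:rec}
Let $0<\pi<1$, and define
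\[
\lambda'=(1-\pi)^2\lambda,\qquad q^-=(1-\pi)\,q(\lambda',\theta),\qquad q^+=\pi+q(\lambda',\theta+\lambda-\lambda').
\]
\begin{enumerate}[\rm(a)]
\item The outer rays can be flagged so that every certificate is at most $0$ on flagged rays. Given the ghosts and pins on $r_1,r_2,r_3$, the flags are independent, have probability $q^-$, and are independent of the labels.
\item $F_{\lambda,\theta}(q^-)\le q(\lambda,\theta)\le F_{\lambda,\theta}(q^+)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Delete each particle, with its rays and their ghosts, with probability $\pi$. Condition on the root being deleted, which does not affect the law of the labelled tree. The surviving outer rays lie in independent copies of $T(\lambda',\theta)$. Flag those that are blocked there. Then (C3) gives (a).

If $r_a$ has a pin, or a ghost with two flagged rays, then $y_{r_a}\ge0$ for every certificate. If this happens for both $r_2$ and $r_3$, then $r_1$ is blocked. This is the lower bound in (b).

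For the upper bound, also replace each deleted ghost by a pin on each of its surviving rays. The components are now copies of $T(\lambda',\theta+\lambda-\lambda')$. Let $y'$ be the certificate from (C2) on them. For a deleted ghost $g$, let $\Sigma_g\ge0$ be the sum of $y'$ over its surviving rays. For the ray $r$ of direction $a\in\{2,3\}$ of a deleted particle, put
\[
m_a=\begin{cases}0&\text{if $r$ is pinned},\\ \min\bigl(\{1\}\cup\{\Sigma_g/2:g\in r\}\bigr)&\text{otherwise}.\end{cases}
\]
Give this particle the value $(m_2+m_3,-m_2,-m_3)$. With the deletions encoded in the labels, this extends $y'$ to a certificate on $T$.

Given that the root is deleted, Lemma \ref{lem:pin} shows that each outer ray independently survives with $y'>0$ with probability at least $1-q^+$. So $m_2=m_3=0$ at the root with probability at most $F_{\lambda,\theta}(q^+)$. Otherwise $r_1$ is open, and (C1) finishes the proof.
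\end{proof}

\begin{proposition}\label{prop:blocked}
Let $\lambda=3.86$. If $T(\lambda,0)$ has a flow, then $q(\lambda+\theta,\theta)>0.93$ for all $\theta>0$.
\end{proposition}
\begin{proof}
The function $\bar q(\theta)=q(\lambda+\theta,\theta)$ is nondecreasing. At each of its continuity points, Lemma \ref{lem:rec} with $\pi\to0$ and the monotonicity of $q$ give
\begin{equation}\label{eq:fp}
\bar q(\theta)=F_{\lambda+\theta,\theta}(\bar q(\theta))>F_{\lambda,0}(\bar q(\theta)).
\end{equation}
So $q_0=\bar q(0+)$ is a fixed point of $F_{\lambda,0}$.

We claim that $q_0>0$. Split each ghost into three pins with probability $\pi$. The components are copies of $T((1-\pi)\lambda,\pi\lambda)$. Their certificate $y$ from (C2) is also a certificate on $T(\lambda,0)$. For a flow $(z,v)$, (U1) gives
\[
\Eg\Bigl[v_g\sum_{r\ni g}y_r\Bigr]=\E\Bigl[z_o\sum_ay_{r_a}\Bigr]=0 .
\]
Hence the rays of a split ghost with $v_g>0$ are blocked in their components. The flow is independent of the splitting, so Lemma \ref{lem:pin} yields $0<\lambda^{-1}\Eg\one\{v_g>0\}\le\bar q(\pi\lambda)$. Let $\pi\to0$.

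The function $\Lambda(x)=-x^{-4}\log(1-x)=\sum_{n\ge1}x^{n-4}/n$ is convex on $(0,1)$. Moreover, $F_{\lambda,0}(x^2)<x^2$ exactly when $\Lambda(x)>\lambda$. We have $\Lambda(\sqrt{q_0})=\lambda$. By \eqref{eq:fp}, $\Lambda>\lambda$ at points that decrease to $\sqrt{q_0}$. Convexity then gives $\Lambda>\lambda$ on all of $(\sqrt{q_0},1)$. Since $F_{\lambda,0}(0.93)=0.9302\ldots>0.93$, it follows that $q_0>0.93$.
\end{proof}

\subsection{A Lower Bound}
A flow thus leaves little room for certificates. Theorem \ref{thm:WW} shows that there must be more. From the label of each particle, extract a uniform $t_s\in[0,1]$ and an independent standard Gaussian $h_s\in H$.

\begin{lemma}\label{lem:width}
Let $0<\kappa<2-(\lambda+3\theta)/2$. There is $M$ such that, for every $\tau>0$, some certificate $y_s=\ee^{-\tau t_s}u_s$ on $T(\lambda,\theta)$ satisfies
\[
|u_s|\le M,\qquad \E\bigl[2\langle h_o,u_o\rangle-|u_o|^2\bigr]\ge\kappa .
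\]
\end{lemma}
\begin{proof}
Put $\nu=\lambda+3\theta$ and choose $\kappa<\kappa'<2-\nu/2$. In $M_k$, condition on the $t_s$. Let $\mathcal K\subset H^k$ be the cone of all $u$ for which $(\ee^{-\tau t_s}u_s)_s$ satisfies \eqref{eq:cert}. It is cut out by $\Poi(\nu k)$ independent, identically distributed linear inequalities.

For $J\subset[k]$ with $|J|\le\eta k$, put $\mathcal K_J=\mathcal K\cap\{u_J=0\}$. Let $E$ be a uniformly random subspace of $\{u_J=0\}$ of codimension $\lceil\kappa'k\rceil$. Then $\mathcal K_J\cap E=\{0\}$ exactly when the normals of the inequalities, projected to $E$, have $0$ in the interior of their convex hull. By Theorem \ref{thm:WW}, this has probability at most
\[
\Pr\bigl(\Poi(\nu k/2)\ge(2-2\eta-\kappa')k-1\bigr)\le\ee^{-ak}.
\]
Here $a>0$ is independent of $\tau$ and of all sufficiently small $\eta$.

By Theorem \ref{thm:ALMT}, $\sdim\mathcal K_J\ge\kappa'k-5\sqrt{2k}$ except with probability $2\ee^{-ak}$. The function $h\mapsto|\Pi_{\mathcal K_J}h|$ is $1$-Lipschitz. Gaussian concentration therefore gives $|\Pi_{\mathcal K_J}h|^2\ge\kappa k$ except with probability $\ee^{-a'k}$, with $a'>0$ equally uniform. For small $\eta$, this holds w.h.p.\ for all $J$ at once. Also $|h|^2\le3k$ w.h.p.

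Put $M=\sqrt{12/\eta}$. Let $u$ maximize $\Phi(u)=2\langle h,u\rangle-|u|^2$ over $\mathcal K$, subject to $|u_s|\le M$ for all $s$. Since $\Phi(u)\ge0$, we have $|u|^2\le4|h|^2\le12k$. So $J=\{s:|u_s|=M\}$ has at most $\eta k$ elements. By concavity, $u$ remains optimal when the inactive bounds are dropped. The feasible set then contains $\mathcal K_J$, so $\Phi(u)\ge\kappa k$ w.h.p. Pass to the limit by (U2). Taking conditional expectations given the labelled tree can only increase the concave objective.
\end{proof}

\begin{proposition}\label{prop:lower}
$c_*^2\ge3.86$.
\end{proposition}
\begin{proof}
Suppose that $T(3.86,0)$ has a flow. Let $\theta=10^{-5}$ and $\lambda=3.86+\theta$. Lemma \ref{lem:width} applies with $\kappa=0.0699$. By Proposition \ref{prop:blocked} and monotonicity, $q^-\ge0.93$ in Lemma \ref{lem:rec} when $\pi$ is small.

Call an outer ray \emph{harmless} if it is flagged or if its particle has $t_s\ge t_o+\tau^{-1/2}$. On such a ray, $y_r\le M\ee^{-\sqrt\tau}\ee^{-\tau t_o}$. Call $r_a$ \emph{forced} if it has a ghost with two harmless outer rays. Then $u_{r_a}\ge-2M\ee^{-\sqrt\tau}$. These events are independent of $h_o$. Given $t_o=t$, an outer ray is harmless with probability at least $1-0.07t-\tau^{-1/2}$. So, as $\tau\to\infty$, the ray $r_a$ is unforced with probability at most $I+o(1)$, where
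\[
I=\int_0^1\ee^{-3.86(1-0.07t)^2}\,dt\le\ee^{-3.5945}\,\frac{\sinh0.2608}{0.2608}<0.0278 .
\]
Here the exponent was bounded by its tangent at $t=\frac12$.

Requiring three, two, one or no coordinates to be nonnegative cuts out of $H$ a point, a sector of angle $\pi/3$, a half-plane or the whole plane. Their statistical dimensions are $0$, $\frac56$, $\frac32$ and $2$. Each is at most $\frac56$ times the number of unconstrained coordinates. Since $M$ does not depend on $\tau$, the tolerance $2M\ee^{-\sqrt\tau}$ tends to $0$. The objective is at most $|h_o|^2$, so dominated convergence gives
\[
0.0699\le\limsup_{\tau\to\infty}\E\bigl[2\langle h_o,u_o\rangle-|u_o|^2\bigr]\le\tfrac56\cdot3I<0.0695,
\]
a contradiction.
\end{proof}

\section{Weak Recovery}\label{sec:weak}

\begin{theorem}\label{thm:main}
The constant $c_*$ of Definition \ref{def:flow} satisfies $\sqrt{3.86}\le c_*\le\ee$. Let $k\sim cd^{3/2}$. If $0<c<c_*$, there are $\eps_0,C>0$ with the following properties.
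\begin{enumerate}[\rm(a)]
\item The probability that $x^*$ is the only nonnegative solution of $Ax=Ax^*$ tends to $\ee^{-c^4/4}$.
\item For a random $\eps$-perturbation with $0<\eps\le\eps_0$, w.h.p.\ $x^*$ is the only nonnegative solution of $\tilde Ax=\tilde Ax^*$.
\item W.h.p., for all $\eps_0$-perturbations $\tilde A$, including $A$, and all $x\ge0$,
\[
\|x-x^*\|_1\le C\bigl(\|\tilde A(x-x^*)\|_1+d\log d\bigr).
\]
\end{enumerate}
If $c>c_*$, stability fails in the following sense.
\begin{enumerate}[\rm(a)]\setcounter{enumi}{3}
\item For every $C\ge1$ there is $\gamma>0$ such that w.h.p.\ some $x\ge0$ satisfies
\[
\|x-x^*\|_1\ge C\|\tilde A(x-x^*)\|_1+\gamma k
\]
for all $1/(12C)$-perturbations $\tilde A$, including $A$.
\end{enumerate}
\end{theorem}
Note that $d\log d=o(k)$. The lower bound on $c_*$ is Proposition \ref{prop:lower}. The remaining claims are proved below.

\subsection{Ghost Loads}
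Let $v$ be admissible, let $\tilde A$ be an $\eps$-perturbation, and put $\mathcal E=\|\tilde Av\|_1$. Define the loads
\[
\ell_r=\sum_{\text{ghosts }g\in r}v_g,\qquad w_s=\max_{r\ni s}\ell_r .
\]
Let $t(v)$ be the $\lceil\alpha k/2\rceil$th largest of the $w_s$.

Every non-candidate lies on an unoccupied ray, so these cells have total mass at most $2\mathcal E$. If $e_r$ is the contribution of the candidates to $(\tilde Av)_r$, it follows that $\sum|e_r|\le10\mathcal E$. Put $\chi=(1+\eps)/(1-\eps)$. For a ray $r$ of a regular particle $s$,
\begin{equation}\label{eq:ray}
|v_s|\le\chi\ell_r+2|e_r|,\qquad \ell_r\le\chi|v_s|+2|e_r| .
\end{equation}
Consequently, for some $f_s\ge0$,
\begin{equation}\label{eq:loads}
\ell_r\le w_s\le\chi^2\ell_r+f_s,\qquad \sum_{s\text{ regular}}f_s\le80\mathcal E .
\end{equation}
Proposition \ref{prop:small}, applied to $U=\{s:w_s>t\}$, gives
\begin{equation}\label{eq:level}
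|\{g\text{ nonexceptional}:v_g>t\}|\le\mu\,|\{s:w_s>t\}|\qquad\text{for }t\ge t(v).
\end{equation}

\begin{lemma}\label{lem:quantile}
If $c<c_*$, there are $\eps_0,C_0>0$ such that w.h.p.\ $k\,t(v)\le C_0\|\tilde Av\|_1$ for all $\eps_0$-perturbations and all admissible $v$.
\end{lemma}
\begin{proof}
Suppose not. Then we can select a deterministic sequence of configurations, matrices and vectors with
\[
d\to\infty,\qquad\eps\to0,\qquad t(v)=1,\qquad\mathcal E=o(k).
\]
By Section \ref{sec:reduced}, we can also require that they converge locally to $T(c^2,0)$, satisfy \eqref{eq:level}, and have $o(k)$ exceptional cells. Apply (U2) to the marks $v_g\in[0,\infty]$.

By \eqref{eq:loads}, in the limit all three loads of a particle equal $w_s$. Moreover, $\Pr(w_o\ge1)\ge\alpha/2$, and \eqref{eq:level} gives $\Eg\one\{v_g>t\}\le\mu\Pr(w_o\ge t)$ for $t\ge1$. For every $M\ge1$, subadditivity of $\min(\cdot,M)$ yields
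\[
\E\min(w_o,M)\le\Eg\min(v_g,M)\le c^2+\mu\,\E\min(w_o,M).
\]
Thus $\alpha/2\le\E w_o\le c^2/(1-\mu)$. The conditional expectation of $(w,v)$ is a flow, contradicting $c<c_*$.
\end{proof}

\subsection{Unperturbed Systems}
\begin{proof}[Proof of Theorem \ref{thm:main}\,(a) and of $c_*\le\ee$]
Let $\tilde A$ be any $\eps_0$-perturbation, and let $v\in\ker\tilde A$ be admissible. Lemma \ref{lem:quantile} gives $t(v)=0$. By \eqref{eq:ray}, $v$ is nonzero on at most $\alpha k/2+d\log d$ cells of $S$, so Corollary \ref{cor:switch} applies. Conversely, an occupied switch gives an admissible $\pm1$ vector in $\ker A$. So w.h.p.\ uniqueness for $A$ is equivalent to the absence of occupied switches.

Any $u=O(1)$ given cells are all occupied with probability $(1+o(1))(k/d^3)^u$. There are $2\binom d2^3$ switches, so the expected number of occupied ones tends to $c^4/4$. Unions of switches with $u$ cells on $j$ slices contribute $O(d^{j-3u/2})$ to a factorial moment. Each of their slices holds at least two cells. If two distinct switches share a slice, then some slice holds at least three, so $j<3u/2$. Only tuples on disjoint slices contribute in the limit. The number of occupied switches therefore tends to $\Poi(c^4/4)$, which proves (a).

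There are at most $\binom{d^2+k}k^3$ possible vectors $Ax^*$. Each value of $x^*$ has probability at most $k!\,d^{-3k}$. For any $c>0$, uniqueness thus has probability at most
\[
\binom{d^2+k}{k}^3k!\,d^{-3k}\le\bigl(\ee^2/c^2+o(1)\bigr)^k .
\]
This tends to $0$ for $c>\ee$. By (a), $c_*\le\ee$.
\end{proof}

\subsection{Perturbed Systems}
\begin{proof}[Proof of Theorem \ref{thm:main}\,(b)]
By the previous proof, it suffices to exclude nullspace vectors supported on a box. The four cells and four rays of a face of a box give a square submatrix of $\tilde A$. Its determinant is a difference of two distinct monomials, so it is almost surely nonzero.
\end{proof}

\subsection{Stability}
\begin{proof}[Proof of Theorem \ref{thm:main}\,(c)]
Decrease $\eps_0$ so that $\mu\chi^2<1$. Put $v=x-x^*$ and $D=\mathcal E+d\log d$. By Lemma \ref{lem:edges}, w.h.p.\ no ray holds more than four particles. Since $v\ge-x^*$, the $\ell_1$-norm of $v$ on a ray $r$ is at most $16+2|(\tilde Av)_r|$. So the rays through exceptional cells carry total mass $O(D)$.

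Let $V$ be the total mass of the ghosts. There are at most $Bk$ ghosts by Lemma \ref{lem:slices}. Integrate \eqref{eq:level}, and use Lemma \ref{lem:quantile} and \eqref{eq:loads} on the rays of direction $1$. This gives
\[
V\le Bk\,t(v)+\mu\sum_sw_s+O(D)\le\mu\chi^2V+O(D).
\]
Hence $V=O(D)$. By \eqref{eq:ray}, the regular particles also carry mass $O(D)$. All other cells have already been accounted for.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(d)]
Take a flow $(z,v)$ on $T(c^2,0)$ with $\E z_o=1$. Choose bounded nonnegative rules $z',v'$ of bounded depth that vanish outside finitely many neighborhood shapes and satisfy $\E|z'_o-z_o|\le\eta$ and $\Eg|v'-v|\le\eta$.

In the reduced system, define $u$ to be $-z'$ on particles and $v'$ on ghosts. Put $u=0$ elsewhere, and wherever the neighborhood is not a tree of regular particles. The ray sums of $u$ are bounded local functions. So Lemma \ref{lem:local} gives w.h.p.
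\[
\|Au\|_1\le7\eta k,\qquad\|u\|_1\ge(1-2\eta)k .
\]
Also $\|(\tilde A-A)u\|_1\le\|u\|_1/(4C)$. For small $\eta$ we obtain $C\|\tilde Au\|_1\le\frac12\|u\|_1$. Then $x=x^*+u/\max z'$ is nonnegative and has the required property.
\end{proof}

\section{Perturbed Systems at Optimal Order}\label{sec:dense}

The counting argument above shows that $Ax^*$ rarely determines $x^*$ once $c>\ee$. A perturbation removes this obstruction, even when the intensities are unknown. Put
\[
\rho_*=\min_{0<x<1}\frac{-\log(1-x)}{x^2}=2.4554\ldots
\]

\begin{theorem}\label{thm:dense}
For every $\rho<\rho_*$ there is an algorithm using $d^{O_\rho(1)}$ arithmetic operations and comparisons with the following property. Let $k\le\rho d^2$, and let $x$ be any nonnegative vector with support $S$. Let $\tilde A$ be a random $\eps$-perturbation independent of $x$, with any $\eps\in(0,\frac12]$. Then w.h.p.\ the algorithm returns $x$ from $\tilde A$ and $\tilde Ax$.

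If $k\sim\rho d^2$ with $\rho\ge2.83$, then w.h.p.\ $\tilde Ax$ does not determine $x$, even when $S$ is known.
\end{theorem}

For the second claim, Chebyshev's inequality shows that w.h.p.\ there are $(\rho+o(1))d^2$ occupied cells and $(3-3\ee^{-\rho}+o(1))d^2$ occupied rays. For $\rho\ge2.83$ the latter number is smaller, so the columns indexed by $S$ are dependent. The first claim follows from Lemma \ref{lem:decoder} and Proposition \ref{prop:stuck}.

\subsection{The Decoder}
Fix an integer $L$, and start with the residual $b=\tilde Ax$. Search for a set $J$ of between $1$ and $L$ cells, and a set $R$ of $|J|+1$ rays, such that
\begin{equation}\label{eq:test}
\text{all maximal minors of $\tilde A_{RJ}$ are nonzero,}\qquad b_R=\tilde A_{RJ}z\quad\text{for some }z>0 .
\end{equation}
Record the intensities $z$ on $J$, and subtract their contribution from $b$. Repeat until no such pair exists. Each search costs $d^{O(L)}$ operations.

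A set $R$ of rays is a \textbf{witness} for a set $U$ of cells if $|R|\le L+1$, each ray of $R$ meets $U$, and together they contain fewer than $|R|$ cells of $U$. A nonempty set without a witness is \textbf{stuck}.

\begin{lemma}\label{lem:decoder}
If $S$ has no stuck subset, the decoder almost surely returns $x$ after at most $k$ successful searches.
\end{lemma}
\begin{proof}
Fix $J$, $R$ and a restriction $x'$ of $x$ to some $U\subset S$. There are finitely many such choices, so almost sure statements hold for all of them at once.

Condition on the columns in $J$. If the maximal minors are nonzero, $\tilde A_{RJ}$ has a left null vector $y$ without zero entries. If a cell of $U\setminus J$ lies on a ray of $R$, then $\langle y,(\tilde Ax')_R\rangle$ has a continuous law, so \eqref{eq:test} almost surely fails for $b=\tilde Ax'$. Otherwise $b_R=\tilde A_{RJ}x'_J$, and \eqref{eq:test} forces $z=x'_J$. By induction, every step is correct and the residual keeps the form $\tilde Ax'$.

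Suppose the remaining support $U$ is nonempty. Take a minimal witness $R$, and let $J$ be the cells of $U$ on it. Then $|J|=|R|-1\ge1$. Every proper subset of $R$ satisfies Hall's condition, so the maximal minors of $\tilde A_{RJ}$ are nonzero polynomials in its entries. Thus $(J,R)$ almost surely passes the test.
\end{proof}

\subsection{Absence of Stuck Sets}
\begin{proposition}\label{prop:stuck}
For $\rho<\rho_*$ there is $L$ such that, for $k\le\rho d^2$, w.h.p.\ $S$ has no stuck subset.
\end{proposition}
\begin{proof}
The property passes to subsets of $S$. After increasing $\rho$ slightly, we may therefore assume that the cells are occupied independently with probability $1-\ee^{-\rho/d}$.

\emph{Clean trees.}
Consider the tree in which each ray has $\Poi(\rho)$ child cells and each cell has two child rays. No ray is $0$-\emph{solvable}. A ray is $n$-\emph{solvable} if each of its child cells has an $(n-1)$-solvable child ray. The probability $p_n$ of not being $n$-solvable satisfies
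\[
p_n=1-\ee^{-\rho p_{n-1}^2}\le\rho p_{n-1}^2 .
\]
Since $\rho<\rho_*$, it tends to $0$, and hence does so doubly exponentially.

Let $Z$ count the cells in the first $n+1$ generations below a root ray. It has all exponential moments, and $\E Z^2\le C^{n+1}$ for some $C=C(\rho)$. Call the tree \emph{clean} if $Z\le L$ and both child rays of every child cell of the root are $n$-solvable. This property is preserved when subtrees are removed. Choose first $n$ and then $L\ge36$ so large that
\begin{equation}\label{eq:sub}
\E\bigl[2Z\,\one\{\text{not clean}\}\bigr]\le2\bigl(C^{n+1}(2\rho p_n+\Pr(Z>L))\bigr)^{1/2}<\tfrac12 .
\end{equation}

\emph{Exploration.}
Start from an occupied cell and call it \emph{suspect}. To \emph{reveal} a ray means to examine its unexamined cells. The occupied ones are its children, and their two other rays are their children. A \emph{collision} is a newly found cell one of whose child rays contains a previously found cell.

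In each stage, pick an unrevealed ray of a suspect cell. Reveal it and $n$ further generations of rays. If the tree found is not clean, all its cells become suspect. If a collision occurs, finish the current ray, end the stage, and make every cell found so far suspect. Stop when all rays of suspect cells are revealed.

Up to a collision, the stages are dominated by independent copies of the Poisson tree. Each uses up one pending ray and creates at most $2Z\,\one\{\text{not clean}\}$ new ones. Suppose $m$ cells have been found. By \eqref{eq:sub} and Chernoff's bound, the exploration stops or reaches its next collision within $O(m+\log d)$ further cells, except with probability $O(d^{-4})$. So it finds $O(\log d)$ cells up to the third collision, with the same error.

During this time, only $O(\log^2d)$ examined cells lie at the intersection of two rays through previously found cells. Three collisions thus have probability $O(d^{-3}\log^6d)$. The expected number of starting cells is $O(d^2)$. Hence w.h.p.\ every exploration ends with at most two collisions.

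\emph{Finding a witness.}
Suppose $U\subset S$ is stuck, and explore from one of its cells. In a clean stage without collision, no child cell of the root lies in $U$. Otherwise choose the two child rays of that cell. For each further cell of $U$ on a chosen $j$-solvable ray, choose a $(j-1)$-solvable child ray, and continue downwards. The chosen rays outnumber the cells of $U$ on them by one, so they form a witness.

By construction, an occupied cell that shares a ray with a suspect is itself suspect or is a child of the root of such a clean stage. So the suspect cells of $U$ share no ray with the rest of $U$, and they form a stuck set. Let this set have $u$ cells and meet $m$ rays, of which $m_i$ contain exactly $i$ of its cells. All but at most two found cells bring two new rays, so $m\ge2u-4$.

It follows that $m>u$ for $u\ge5$, and this is clear for $u\le4$. If $u\le36$, any $u+1$ of these rays form a witness. So let $u>36$. Call a ray \emph{private} if it contains just one cell of the set. Two private rays of one cell would form a witness, so $m_1\le u$. Counting incidences gives
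\[
m_1\ge2m-3u\ge u-8,\qquad m_2\ge3m-3u-2m_1\ge u-12>24 .
\]
At most eight cells lack a private ray, and they meet at most $24$ rays. Hence some ray contains exactly two cells, each with a private ray. These three rays form a witness, a contradiction.
\end{proof}

\section{Conclusions}
Nonnegativity alone gives stable reconstruction up to $c_*d^{3/2}$ particles and no further, and $c_*$ exceeds the constants $0.786$, $1.414$ and $1.963$ that arise from \cite{PS}. Below this density, a small perturbation raises the limiting probability of uniqueness from $\ee^{-c^4/4}$ to $1$. With a decoder that exploits the perturbation, the same three projections determine a number of particles proportional to the number of pixels.

All these results are asymptotic. We have not found a closed form for $c_*$, and we have not decided whether exact but unstable uniqueness persists just above it. The decoder of Theorem \ref{thm:dense} is analyzed for exact data only, and the degree of its running time depends on $\rho$.

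\end{document}
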